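\documentclass{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}\xspace}
\newcommand{\ATLp}{\ensuremath{\mathsf{ATL^{+}}}\xspace}
\newcommand{\ATLs}{\ensuremath{\mathsf{ATL^{*}}}\xspace}
\newcommand{\CTLp}{\ensuremath{\mathsf{CTL^{+}}}\xspace}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\emit}[1]{\langle #1\rangle}
\newcommand{\cgm}{\mathcal{M}}
\newcommand{\nxt}{\bigcirc}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\lab}{\mathsf{L}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\Hyp}{\mathsf{H}}

\begin{document}

\title{Residuals and the cost of model checking \ATLp, one goal at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $N$ be the number of residuals of an \ATLp goal $\Phi$ over a given set of state labels. Once $\Phi$ has been preprocessed, a tableau-like calculus checks it at cost $N$ times a polynomial. Under the non-uniform Strong Exponential Time Hypothesis, we prove that for every $\Phi$ the goal $\Phi\leftrightarrow\Diamond p$, with $p$ fresh, costs at least $N^{1-\varepsilon}$, up to a polynomial factor, on models of polynomial size. The same holds for $\Phi$ itself when it is a positive combination of independent invariants, or of independent eventualities. We also consider the fragment of \ATLp given by an arbitrary set of positive Boolean skeletons, none of which reserves slots both for invariants and for eventualities. Under the non-uniform Exponential Time Hypothesis, it is tractable after preprocessing exactly when its skeletons have polynomially many residuals.
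\end{abstract}

\noindent\textbf{Keywords}: Alternating-time temporal logic, fine-grained complexity, model checking, residuals, tableaux, tractable fragments.

\section{Introduction}
\label{intro}

The logic \ATLp belongs to the family of alternating-time temporal logics \cite{AHK}. It lets a coalition of agents pursue a Boolean combination of simple temporal goals. With perfect recall strategies its model checking problem is PSPACE-complete \cite{BJ,GKR}. The problem is polynomial for Vanilla \ATL, and for the fragments $\ATL^k$ where a strategic quantifier governs at most $k$ simple goals \cite{GKR}.

These results concern the worst formulae of a logic. Hardness is proved with goals chosen for the purpose, such as a long conjunction of eventualities \cite{FH}, and it says nothing about the goal that a user actually wants to verify. Tableau methods do adapt to that goal: they repeatedly split it into a present part and a commitment for the future \cite{CDG,Cer}. Cerrito \cite{Cer} bounds the cost of her on-the-fly calculus by counting the formulae so produced. She leaves open whether the method is optimal, and how it compares with others on tractable fragments.

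When equivalent commitments are identified one obtains the \emph{residuals} of the goal. By the classical product construction, a goal with $N$ residuals can be checked at cost $N$ times a polynomial. \textit{In this work we prove conditional lower bounds in terms of $N$ that hold \underline{for each goal separately} and against all algorithms.} Cost is measured by circuit size, so arbitrary preprocessing of the goal is allowed. We write ETH and SETH for the non-uniform Exponential Time Hypothesis and its strong form; Section~\ref{costsec} gives the weaker assumptions that we actually use.

\begin{itemize}
\item For \emph{every} \ATLp goal $\Phi$ and every set of labels, the goal $\Phi\leftrightarrow\Diamond p$, with $p$ fresh, has at most $2N$ residuals. Under SETH it costs at least $N^{1-\varepsilon}$ up to a polynomial factor, already on models whose size is polynomial in $\Phi$ and the number of labels (Theorem~\ref{every}). The statement is false for $\Phi$ alone.
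\item It is true for $\Phi$ alone whenever $\Phi$ is a positive combination of invariants $\Box p_i$, or of eventualities $\Diamond q_i$, on distinct propositions (Theorem~\ref{pure}).
\item Define a fragment by any set of positive Boolean formulae whose slots are either unrestricted or reserved for invariants (or, dually, for eventualities). Under ETH the fragment is tractable after preprocessing if and only if the number of residuals is polynomial (Theorem~\ref{frag}). The set need not have any closure property.
\end{itemize}
We know of no earlier lower bound that is tight for each goal of such a class.

Section~\ref{pre} fixes the definitions. Section~\ref{approach} describes the calculus and the tool used for lower bounds, and Section~\ref{examples} gives examples. The theorems are proved in Section~\ref{properties}. Section~\ref{conclu} discusses related work and what remains open.

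\section{Preliminaries}
\label{pre}

\subsection{Syntax and Semantics}

A \emph{concurrent game model} (CGM) $\cgm$ has finitely many agents and states. At each state every agent chooses an available action, and an explicitly given table determines the next state. The label $\lab(s)$ is the set of propositions true at $s$. For a move $\sigma_A$ of a coalition $A$, the set $\Out(s,\sigma_A)$ consists of the states that may follow $s$ when $A$ plays $\sigma_A$.

An \ATLp path formula is a Boolean combination of \emph{atoms} $\varphi$, $\nxt\varphi$, $\Box\varphi$ and $\varphi\until\psi$, where $\varphi,\psi$ are state formulae. We write $\Diamond\varphi$ for $\top\until\varphi$. State formulae are Boolean combinations of propositions and formulae $\co{A}\Phi$. We have $\cgm,s\models\co{A}\Phi$ when $A$ has a perfect recall strategy all of whose plays from $s$ satisfy $\Phi$. The dual $[[A]]\Phi$ is $\neg\co{A}\neg\Phi$, and $Q$ stands for either quantifier.

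\begin{definition}[Goal, Residual]
A \emph{goal} is a path formula $\Phi$ without strategic quantifiers. An \emph{alphabet} for $\Phi$ is a non-empty set $\Sigma$ of valuations of its propositions, called \emph{letters}. The \emph{residual} of a word $u\in\Sigma^*$ is $\{w\in\Sigma^\omega\mid uw\models\Phi\}$. The number of residuals is $N(\Phi,\Sigma)$. If $q$ is the residual of $u$, then $q\cdot a$ is the residual of $ua$.
\end{definition}

The \emph{switched goal} $\Phi^\pm$ is $\Phi\leftrightarrow\Diamond p$, where $p$ is fresh. Its alphabet $\Sigma^\pm$ extends each letter with both values of $p$. Clearly $N(\Phi^\pm,\Sigma^\pm)\le 2N(\Phi,\Sigma)$.

\subsection{Skeletons and Fragments}

In negation normal form a path formula is a positive combination of atoms. We define fragments by listing the combinations that are allowed.

\begin{definition}[Skeleton, Fragment]
A \emph{skeleton} is a formula $f$ built with $\wedge$ and $\vee$ from variables $1,\dots,k$, called \emph{slots}, which may be repeated. Each slot is a \emph{$\Box$-slot}, a \emph{$\Diamond$-slot} or a \emph{free slot}. A skeleton is \emph{mixed} if it has both a $\Box$-slot and a $\Diamond$-slot.

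For a set $\mathcal C$ of skeletons, $\ATL[\mathcal C]$ is generated from literals by $\wedge$, $\vee$, $Q\nxt\varphi$ and $Q\,f(\theta_1,\dots,\theta_k)$ with $f\in\mathcal C$. Here $\theta_i$ has the form $\Box\varphi$ for a $\Box$-slot and $\Diamond\varphi$ for a $\Diamond$-slot, and is any atom for a free slot.
\end{definition}

Skeletons with only free slots already cover all of \ATLp. The \emph{generic goal} $\Phi_f$ puts $\Box p_i$, $\Diamond q_i$ or $p_i\until q_i$ in slot $i$, according to its kind. Its alphabet $\Sigma_f$ has at most $2k+1$ letters:
\begin{itemize}
\item a \emph{neutral} letter, where all the $p_i$ are true and all the $q_i$ are false;
\item for each $\Box$-slot or free slot, the letter $[i{:=}0]$, which differs from the neutral one by making $p_i$ false;
\item for each $\Diamond$-slot or free slot, the letter $[i{:=}1]$, which differs from the neutral one by making $q_i$ true.
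\end{itemize}
The first letter that sets a slot fixes the value of its atom for good. Any other label acts like a sequence of at most $k$ of these letters. Replacing states by chains therefore reduces arbitrary models to models over $\Sigma_f$.

A \emph{restriction} of $f$ is a Boolean function obtained by setting some slots in the ways just allowed. Let $N(f)$ be the number of restrictions. Every assignment to the atoms of $\Phi_f$ is realised by an infinite word over $\Sigma_f$, so $N(f)=N(\Phi_f,\Sigma_f)$. We write $f_Z$ for $f$ with the slots in $Z$ set to $0$, and $f^X$ for $f$ with the slots in $X$ set to $1$. A slot is \emph{relevant} to a function that depends on it.

\subsection{Cost}
\label{costsec}

\begin{definition}[Cost]
The number $\cost(\Phi,\Sigma,m)\geq 1$ is the least size of a Boolean circuit that decides $\cgm,s\models\co{A}\Phi$ for all inputs $(\cgm,s,A)$ of length at most $m$ with labels in $\Sigma$.

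A fragment is \emph{tractable after preprocessing} if there is a constant $c$ such that, for each of its formulae $\varphi$ and each $m$, a circuit of size $(|\varphi|+m)^c$ decides $\cgm,s\models\varphi$ on inputs of length at most $m$.
\end{definition}

The second notion comes from knowledge compilation \cite{CDLS}. It holds in particular for every fragment whose model checking problem is in PTIME. For $0<\delta<1$ we use the following hypothesis.

\begin{quote}
$\Hyp(\delta)$: for some constant $d$ and all large $\nu$, deciding the satisfiability of circuits with $\nu$ inputs and at most $\nu^d$ gates requires circuits of size $2^{\delta\nu}$.
\end{quote}

The hypotheses of \cite{IP}, taken for circuits and for all large $\nu$, make such claims already for formulae with clauses of bounded width. Thus ETH implies $\Hyp(\delta)$ for some $\delta$, and SETH implies it for all $\delta<1$.

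\section{Our Approach to the Cost of a Goal}
\label{approach}

\subsection{Global Overview}

For the upper bound we pair states with residuals. For the lower bounds we view the goal as a memory of $\log N$ bits that the model does not have to store. One agent writes into this memory by choosing the beginning of the play. The rest of the model reads the memory and tests whether it encodes a satisfying input of a given circuit.

Reading is the difficulty. The model must be far smaller than $N$, so it cannot list the residuals, nor words that separate them. We give two ways of reading. The first evaluates a polynomial attached to the current residual, and needs the switch. The second unfolds the skeleton inside the model, and does not.

\subsection{The Calculus}

Fix $\Phi$, $\Sigma$, a CGM with labels in $\Sigma$, and a coalition $A$. An \emph{assertion} $s\vdash q$ consists of a state and a residual. It is \emph{true} when $A$ can ensure that the sequence of labels from $s$ belongs to $q$. For the residual of the empty word this means $\cgm,s\models\co{A}\Phi$. There is one rule, with conjunctive branching:
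\[
\frac{s\vdash q}{s_1\vdash q\cdot\lab(s)\quad\&\ \cdots\ \&\quad s_t\vdash q\cdot\lab(s)}
\qquad\text{where }\Out(s,\sigma_A)=\{s_1,\dots,s_t\}.
\]
A letter $a$ \emph{fixes} $q$ if $q\cdot a=q$. A residual is \emph{good} if it contains every infinite word over the letters that fix it.

\begin{definition}[Proof]
A \emph{candidate proof} is a rooted graph of distinct assertions, each expanded by one instance of the rule. It is a \emph{proof} if every residual that occurs on a cycle is good.
\end{definition}

\begin{remark}
This differs from the loop test of \cite{Cer}, on which we do not rely. Read literally, that test accepts $\co{1}(\Box p\wedge\Diamond q)$ on a single looping state where only $p$ holds, because $\Box p\wedge\Diamond q$ does not count there as an until formula.
\end{remark}

\subsection{Programs}

We describe the hard models by circuits that can also output letters.

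\begin{definition}[Program]
\emph{Programs} over $\Sigma$ are given by
\[
G::=\fin\mid 0\mid 1\mid\emit{a}G\mid G\wedge G\mid G\vee G\mid\neg G\qquad(a\in\Sigma).
\]
The size of a program is its number of distinct subprograms. It is \emph{positive} if $\neg$ does not occur. Its value $G(u)$ on a word $u$ of length at least $2$ is defined as follows. We have $\fin(u)=1$ iff $ub^\omega\models\Phi$, where $b$ is the last letter of $u$. We have $(\emit{a}G)(u)=G(ua)$. Constants and connectives have their usual meaning.
\end{definition}

\section{Some examples}
\label{examples}

\begin{example}
The goal ``at least $t$ of $\Diamond q_1,\dots,\Diamond q_k$ hold'', with $1\le t\le k$, has $1+\sum_{j<t}\binom{k}{j}$ residuals. For fixed $t$ these goals form a tractable fragment with no bound on the number of atoms. For $t=k$ we recover the factor $2^k$ of \cite{FH}.
\end{example}

The next example shows that the lower bounds need two opposed agents.

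\begin{example}
Take $\Diamond$-slots $x_1,\dots,x_h,y_1,\dots,y_h$ and
\[
f=\bigvee_i(x_i\wedge y_i)\vee\bigvee_{i\neq j}(y_i\wedge y_j).
\]
Setting different sets of $x_i$ gives $2^h$ different restrictions, so $\Phi_f$ is exponentially hard under ETH by Theorem~\ref{pure}. Yet both path quantifiers of \CTLp are easy on it. Indeed $\Phi_f$ is a disjunction of $O(h^2)$ pairs of eventualities. Its negation is a disjunction of $h+1$ invariants: either no $y_j$ is ever met or, for some $i$, neither $x_i$ nor any $y_j$ with $j\ne i$ is met.
\end{example}

The last example shows that the switch cannot be dropped for arbitrary goals.

\begin{example}
\label{lex}
Take letters $(i,b)$ with \emph{index} $1\le i\le 2h$ and $b\in\{0,1\}$. Let $\theta_i$ be the atom ``the index is less than $i$ until the letter is $(i,1)$''. Let $\Phi$ say that the binary number $\theta_1\cdots\theta_h$ is at least $\theta_{h+1}\cdots\theta_{2h}$. This goal has polynomial size, and the words $(1,b_1)\cdots(h,b_h)$ have $2^h$ different residuals.

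Nevertheless $\Phi$ can be checked in polynomial time. Record only the largest index $j$ read so far. When $(i,1)$ is read with $i>j$, the coalition gains $2^{h-i}$ if $i\le h$ and loses $2^{2h-i}$ otherwise. The goal holds iff the total is non-negative. Compute the best total that can be guaranteed from each pair $(s,j)$, for decreasing $j$. A play either keeps $j$ forever and gains nothing, or increases it and is then worth one of polynomially many known values. Each threshold is therefore a reachability or safety game.
\end{example}

\section{Properties of the calculus}
\label{properties}

\subsection{Some basic properties}

After a finite word each atom of a goal is \emph{true}, \emph{false} or \emph{open}. An atom $\varphi$ is settled by the first letter, and $\nxt\varphi$ by the second. An open $\Box\varphi$ becomes false on a letter that violates $\varphi$. An open $\varphi\until\psi$ becomes true on a letter that satisfies $\psi$, and false on one that violates both $\varphi$ and $\psi$. If an atom stays open forever, it is true in the case of $\Box$ and false in the case of $\until$. The \emph{status} of a word lists these values for all atoms. For words of length at least $2$, the status determines the residual.

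\begin{lemma}
\label{basic}
Let $\Phi$ have $k$ atoms, and let $u,u'$ have length at least $2$.
\begin{enumerate}
\item Appending to $u$ a letter that occurs in $u$ does not change its status.
\item If $u$ begins with $ab$, it has the same status as a word $abv$ with $|v|=k$.
\item If $u$ and $u'$ have different residuals, then $\fin(uw)\ne\fin(u'w)$ for some $w$ of length $2k$.
\item If a non-empty word leads from a residual $q$ back to $q$, all its letters fix $q$. If $q$ is not good, it contains no infinite word over the letters that fix it.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) An atom open after $u$ is a $\Box$ or $\until$ atom that no letter of $u$ settles.

(2) After the second letter, delete the letters that settle nothing. At most $k$ remain. Pad by repeating the last letter.

(3) Read an infinite word that separates the residuals, both after $u$ and after $u'$. At most $2k$ of its letters change one of the two statuses. Keep only these, or only the first letter if there are none, and pad by repetition. By (1), repeating the last letter forever gives the same two limit statuses as before.

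(4) Let $q$ be the residual of $x$, and let $v$ lead from $q$ to $q$. Then $xvv$ has residual $q$, and by (1) no letter of $v$ changes its status. So these letters fix $q$. Now let $v$ list all the letters that fix $q$. All infinite words over them give the same limit status after $xvv$, so either all or none of them are in $q$. \qed
\end{proof}

By (1), the value $G(u)$ of a program depends only on the status of $u$.

\begin{lemma}
\label{model}
Given a program $G$ and letters $a,b$, one can in polynomial time either compute $G(ab)$, or build a turn-based CGM $\cgm$ with two agents and a state $s$ such that $G(ab)=1$ iff $\cgm,s\models\co{1}\Phi^\pm$. If $G$ is positive, the same holds with $\Phi$ in place of $\Phi^\pm$.
\end{lemma}

\begin{proof}
Push negations down to $\fin$, using $\neg\emit{c}G'=\emit{c}\neg G'$, and propagate constants. If the program becomes a constant we are done.

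Otherwise take a state $(G',c)$ with label $c$ for each subprogram $G'$ and letter $c$. Agent 1 chooses a disjunct and agent 2 a conjunct, keeping $c$. The state $(\emit{c'}G',c)$ leads to $(G',c')$. The states of $\fin$ and $\neg\fin$ loop, and $p$ holds exactly at those of $\fin$. Add a state $s$ with label $a$ and sole successor $(G,b)$.

The labels of a play are $ab$ followed by the letters that are output, with repetitions that do not matter by Lemma~\ref{basic}(1). Hence the play satisfies $\Phi^\pm$ iff the leaf it reaches has value $1$. Induction on subprograms gives the claim. For positive $G$ there is no leaf $\neg\fin$, so $p$ is not needed. \qed
\end{proof}

The next lemma is a standard use of hashing and random translates \cite{Lau}.

\begin{lemma}
\label{hash}
Let $B\subseteq\{0,1\}^t$ have at least $2^\nu$ elements. There are affine maps $H_0,\dots,H_\nu:\{0,1\}^t\to\{0,1\}^\nu$ over $\mathrm{GF}(2)$ with the following property. For a circuit $\chi$ with $\nu$ inputs put $\chi^*(z)=\bigvee_j\chi(H_j(z))$. Then $\chi$ is satisfiable iff $\chi^*(z)=1$ for some $z\in B$.
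\end{lemma}

\begin{proof}
It suffices that the sets $H_j(B)$ cover $\{0,1\}^\nu$, and we may assume $|B|=2^\nu$. A random linear map identifies a given pair with probability $2^{-\nu}$. So some linear $H$ identifies fewer than $2^{\nu-1}$ pairs of $B$, and then $|H(B)|>2^{\nu-1}$. A random translate of $H(B)$ misses a given point with probability below $1/2$. By the union bound, some $\nu+1$ translates miss no point. \qed
\end{proof}

\begin{theorem}[Soundness, Completeness and Upper Bound]
\label{upper}
An assertion is true if and only if it has a proof. Moreover
\[
\cost(\Phi,\Sigma,m)\le N(\Phi,\Sigma)\cdot(|\Phi|+|\Sigma|+m)^{O(1)}.
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{upper}.}
Consider the game on assertions where one player chooses an instance of the rule and the other a conclusion. By Lemma~\ref{basic}(4) the residual stabilises on every play, and the sequence of labels belongs to the initial residual iff the final residual is good. So the true assertions are the winning positions of a B\"uchi game. Such games have positional winning strategies, and the graphs of these strategies are exactly the proofs.

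Put $W_q=\{s\mid s\vdash q\text{ is true}\}$. Apart from self-loops the graph of residuals is acyclic, so we can treat successors first. Then $W_q$ is the greatest fixed point if $q$ is good, and the least fixed point otherwise, of
\[
Y\mapsto\{s\mid\exists\sigma_A\ \Out(s,\sigma_A)\subseteq Y_s\},\qquad
Y_s=\begin{cases}Y&\text{if }\lab(s)\text{ fixes }q,\\ W_{q\cdot\lab(s)}&\text{otherwise.}\end{cases}
\]
This takes one circuit of polynomial size for each residual. \qed

\medskip

Only the assertions reachable from the root have to be generated. By Lemma~\ref{basic}(3), the table of residuals can be prepared by a SAT solver, with a number of calls polynomial in $N(\Phi,\Sigma)$ and $|\Sigma|$, before any model is seen.

\subsection{A lower bound for every goal}

\begin{theorem}[Switched Goals]
\label{every}
Assume $\Hyp(\delta)$. There is a constant $c$ such that, for every goal $\Phi$ and alphabet $\Sigma$, with $n=|\Phi|+|\Sigma|$,
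\[
\cost(\Phi^\pm,\Sigma^\pm,n^c)\ \ge\ N(\Phi,\Sigma)^\delta/n^c .
\]
\end{theorem}

Under SETH we may take $\delta=1-\varepsilon$ for any $\varepsilon>0$, which matches Theorem~\ref{upper}.

\subsubsection*{Proof of Theorem~\ref{every}.}
Let $\Phi$ have $k$ atoms. Choose letters $a,b$ for which the set $R$ of residuals of words beginning with $ab$ is largest. Then
\begin{equation}
\label{size}
|R|\le 3^k\qquad\text{and}\qquad N(\Phi,\Sigma)\le 1+|\Sigma|+|\Sigma|^2|R|\le 3n^2|R|.
\end{equation}

\noindent\textit{Naming the residuals.} Put $\ell=2k$, and take a field $\mathbb F$ with $2^e$ elements, where $2\ell\le 2^e<4\ell$. Introduce a variable $r_{i,x}$ for each $1\le i\le\ell$ and $x\in\Sigma$. If $q\in R$ is the residual of a word $u$ beginning with $ab$, let
\[
P_q(r)=\sum_{w\in\Sigma^\ell}\fin(uw)\prod_{i=1}^{\ell}r_{i,w_i}.
\]
This depends only on $q$. Different words $w$ give different monomials. So, by Lemma~\ref{basic}(3), different residuals have different polynomials.

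Two different polynomials of degree at most $\ell$ agree at a random point with probability at most $\ell/|\mathbb F|\le 1/2$ \cite{Sch}. There are fewer than $9^k<2^{4k}$ pairs in $R$. Hence we can fix points $r^1,\dots,r^{4k}$ such that
\[
\mathit{name}(q)=\big(P_q(r^1),\dots,P_q(r^{4k})\big)\in\{0,1\}^{4ke}
\]
is injective on $R$.

\medskip\noindent\textit{Reading a name.} Fix one of these points $r$. Represent an element of $\mathbb F$ by its $e$ coordinates over $\mathrm{GF}(2)$, and an $\mathbb F$-valued program by $e$ programs. Define
\[
S_\ell=\fin,\qquad S_{i-1}=\sum_{x\in\Sigma}r_{i,x}\cdot\emit{x}S_i\quad(1\le i\le\ell),
\]
where the value of $\fin$ is read as $0$ or $1$ in $\mathbb F$, and $\emit{x}$ is applied to each coordinate. Multiplication by a constant is linear over $\mathrm{GF}(2)$. So each coordinate of $S_{i-1}$ is an exclusive or of at most $e|\Sigma|$ coordinates of the programs $\emit{x}S_i$. Since $S_i$ is shared, $S_0$ has size $O(\ell e^2|\Sigma|)$.

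Unfolding the definition gives $S_0(u)=P_q(r)$. Using all $4k$ points, we obtain a tuple $\mathit{Name}$ of programs, of total size $n^{O(1)}$, with $\mathit{Name}(u)=\mathit{name}(q)$.

\medskip\noindent\textit{The reduction.} Let $\nu=\lfloor\log_2|R|\rfloor\le 2n$, and apply Lemma~\ref{hash} to the set of names. For a circuit $\chi$ with $\nu$ inputs define
\[
G_0=\chi^*(\mathit{Name}),\qquad G_{j+1}=\bigvee_{x\in\Sigma}\emit{x}G_j .
\]
By Lemma~\ref{basic}(2), $G_k(ab)=1$ iff $\chi^*(\mathit{name}(q))=1$ for some $q\in R$. By Lemma~\ref{hash} this holds iff $\chi$ is satisfiable. Lemma~\ref{model} turns $G_k$ into an instance of model checking for $\Phi^\pm$.

The letters, points and affine maps take $n^{O(1)}$ bits and do not depend on $\chi$. For $\chi$ with at most $\nu^d$ gates, the instance thus has size at most $n^{c'}$ and is computed by a circuit of size at most $n^{c'}$, where $c'$ depends only on $d$. Then $\Hyp(\delta)$ gives
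\[
2^{\delta\nu}=O\big(n^{c'}+\cost(\Phi^\pm,\Sigma^\pm,n^{c'})\big),
\]
where the constant absorbs the finitely many small values of $\nu$. By (\ref{size}), $2^\nu\ge N(\Phi,\Sigma)/(6n^2)$, and the theorem follows. \qed

\subsection{Removing the switch}

Without the switch only positive programs are available, and these cannot compute an exclusive or. For a generic goal $\Phi_f$ we read instead the set of slots that are still relevant. All words below begin with two neutral letters.

Let $I$ be a set of slots of $f$ containing no $\Diamond$-slot. For an assignment $V$ to the slots outside $I$, let $f|V$ be the resulting formula over $I$. For $Z\subseteq I$, let $u_Z$ be a word that sets the slots of $Z$ to $0$ and sets no other slot.

\begin{lemma}
\label{rel}
For each $V$ and each $y\in I$ there is a positive program $T_{V,y}$ of size $O(|f|)$ such that, for all $Z\subseteq I$, we have $T_{V,y}(u_Z)=1$ iff $y$ is relevant to $(f|V)_Z$.
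\end{lemma}

\begin{proof}
For a formula $g$ over $I$, write $g[W]$ for its value when exactly the slots in $W$ are false. Let $E$ be the program that outputs letters realising $V$, then outputs $[i{:=}1]$ for all free $i\in I$, and then runs $\fin$. (A true $\Box$-slot or a false $\Diamond$-slot of $V$ needs no letter.) Slots already set are unaffected, so $E(u_W)=(f|V)[W]$.

For a formula $g$ and a program $G$ define
\[
\begin{array}{l@{\qquad}l}
\cut(0,G)=\cut(y,G)=G, & \cut(g\wedge g',G)=\cut(g,G)\vee\cut(g',G),\\[2pt]
\cut(1,G)=0, & \cut(g\vee g',G)=\cut(g,\cut(g',G)),\\[2pt]
\multicolumn{2}{l}{\cut(i,G)=\emit{[i{:=}0]}G\quad\text{for a slot }i\ne y,}
\end{array}
\]
where $0$ and $1$ in the first two lines are the Boolean constants. This adds $O(|g|)$ subprograms to $G$. Let $\mathcal K(g)$ be the family of sets of slots that are set along the paths from the root of $\cut(g,G)$ to $G$. A conjunction takes the union of two families, and a disjunction takes the unions of their members in pairs. Hence, by induction on $g$,
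\begin{equation}
\label{cuts}
g[W\cup\{y\}]=0\quad\text{iff}\quad W\text{ includes a member of }\mathcal K(g).
\end{equation}

Now take $g=f|V$ and $T_{V,y}=\cut(g,E)$. Its value on $u_Z$ is $1$ iff $g[Z\cup K]=1$ for some $K\in\mathcal K(g)$. In that case $g[Z\cup K\cup\{y\}]=0$ by (\ref{cuts}), so $y$ is relevant to $g_Z$. Conversely, if $y$ is relevant then $g[W]=1$ and $g[W\cup\{y\}]=0$ for some $W\supseteq Z$. By (\ref{cuts}), $W$ includes some $K\in\mathcal K(g)$, and $g[Z\cup K]=1$ by monotonicity. \qed
\end{proof}

Call a non-empty set $\mathcal V$ of assignments \emph{sufficient} if, for all $Z\subseteq I$, each $y\in I$ that is relevant to $f_Z$ is relevant to $(f|V)_Z$ for some $V\in\mathcal V$. When $I$ contains all slots, the empty assignment alone is sufficient.

\begin{lemma}
\label{slice}
Assume $\Hyp(\delta)$. There is a constant $c$ with the following property. Let $I$ contain no $\Diamond$-slot of $f$, let $\mathcal V$ be sufficient, and let $N_I$ be the number of functions $f_Z$ with $Z\subseteq I$. Then, with $n=|f|+|\mathcal V|$,
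\[
\cost(\Phi_f,\Sigma_f,n^c)\ge N_I^{\delta}/n^c.
\]
The dual statement also holds: $I$ contains no $\Box$-slot, and its slots are set to $1$ in the definitions of $N_I$ and of sufficiency.
\end{lemma}

\begin{proof}
Call $Z\subseteq I$ \emph{closed} if every slot of $I\setminus Z$ is relevant to $f_Z$. Setting irrelevant slots changes nothing, so each of the $N_I$ functions is $f_Z$ for exactly one closed $Z$. Hence for some $s$ there are at least $N_I/n$ closed sets of size $s$. Put $t=|I|-s$. Let $B$ consist of the characteristic vectors of $I\setminus Z$ for these sets, and apply Lemma~\ref{hash} with $\nu=\lfloor\log_2|B|\rfloor\le n$.

Let $T_y=\bigvee_{V\in\mathcal V}T_{V,y}$. By Lemma~\ref{rel} and sufficiency, $T_y(u_Z)=1$ iff $y$ is relevant to $f_Z$. So for $|Z|=s$ the vector $(T_y(u_Z))_{y\in I}$ has at most $t$ ones. It has exactly $t$ ones iff $Z$ is closed, and then it is the characteristic vector of $I\setminus Z$.

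We now remove negations by Berkowitz's device for slice functions \cite{Ber}. On vectors $z$ with exactly $t$ ones, $\neg z_y$ is equivalent to ``at least $t$ of the other bits are $1$''. Such thresholds have monotone circuits of polynomial size. Given $\chi$, push the negations of $\chi^*$ to the inputs, replace them in this way, and add the conjunct ``at least $t$ bits are $1$''. The resulting monotone circuit $D$ is $0$ on vectors with fewer than $t$ ones, and equals $\chi^*$ on those with exactly $t$.

Let $G$ go through the slots of $I$ in order and choose disjunctively exactly $s$ of them to set to $0$. A counter does this with $O(|I|^2)$ subprograms. Then $G$ runs $D((T_y)_{y\in I})$. This program is positive. Its value on two neutral letters is $1$ iff $\chi^*(z)=1$ for some $z\in B$, that is, iff $\chi$ is satisfiable. The bound follows from Lemma~\ref{model} and $\Hyp(\delta)$ as in Theorem~\ref{every}, since $2^\nu\ge N_I/(2n)$.

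For the dual statement, exchange $\wedge$ with $\vee$ and $\Box$-slots with $\Diamond$-slots in $f$, and build $G$ for this skeleton. In $G$ exchange $\wedge$ with $\vee$, $0$ with $1$, and $[i{:=}0]$ with $[i{:=}1]$. Every free slot is set before $\fin$ is reached, so the final values of all slots are complemented. By De Morgan's laws we get a positive program for $\Phi_f$ whose value is $0$ iff $\chi$ is satisfiable. \qed
\end{proof}

\begin{theorem}[Invariants, Eventualities]
\label{pure}
Assume $\Hyp(\delta)$. There is a constant $c$ such that, for every skeleton $f$ with only $\Box$-slots or only $\Diamond$-slots, and $n=|f|+1$,
\[
\cost(\Phi_f,\Sigma_f,n^c)\ \ge\ N(f)^\delta/n^c .
\]
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{pure}.}
Apply Lemma~\ref{slice}, or its dual, to the set $I$ of all slots. Then $|\mathcal V|=1$ and $N_I=N(f)$. \qed

\begin{theorem}[Tractable Fragments]
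\label{frag}
Assume $\Hyp(\delta)$ for some $\delta>0$, and let $\mathcal C$ be any set of skeletons that are not mixed. Then $\ATL[\mathcal C]$ is tractable after preprocessing if and only if $N(f)$ is bounded by a polynomial in $|f|$ for $f\in\mathcal C$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{frag}: from left to right implication.}
Let $f\in\mathcal C$ and $n=|f|+1$. By duality we may suppose that $f$ has no $\Diamond$-slot. Let $F$ be its set of free slots. Let $N_0$ be the number of functions $f_Z$, for arbitrary $Z$, and let $N_1$ be the number of functions $f^X$ with $X\subseteq F$. The reductions in Lemma~\ref{slice} use only the formula $\co{1}\Phi_f$, which is in the fragment. The polynomials below do not depend on $f$.

\medskip\noindent\textit{The number $N_0$ is polynomial.} This is Lemma~\ref{slice} for the set of all slots.

\medskip\noindent\textit{The number $N_1$ is polynomial.} For $W\subseteq F$, let $g_W$ be the function of the $\Box$-slots obtained by setting $W$ to $1$ and $F\setminus W$ to $0$. We have $g_W=(f_{F\setminus W})^F$, so there are at most $N_0$ such functions. Choosing one point for each pair gives a non-empty set $\mathcal V$ of at most $N_0^2$ assignments on which distinct functions $g_W$ remain distinct.

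Suppose that $x\in F$ is relevant to $f^X$. Then $g_W\ne g_{W\cup\{x\}}$ for some $W\supseteq X$. These functions differ at some $V\in\mathcal V$, so $x$ is relevant to $(f|V)^X$. Thus $\mathcal V$ is sufficient for the dual of Lemma~\ref{slice} with $I=F$. As $|\mathcal V|$ is polynomial in $n$, so is $N_1$.

\medskip\noindent\textit{We have $N(f)\le N_0N_1$.} A restriction has the form $g=(f_Z)^X=(f^X)_Z$, with $X\subseteq F$ disjoint from $Z$. Let $g'$ be given in the same way by $Z',X'$, and suppose that $f_Z=f_{Z'}$ and $f^X=f^{X'}$. Then $g=(f^{X'})_Z$ does not depend on $X'$, so $g=(f_Z)^{X\cup X'}$. Symmetrically $g'=(f_{Z'})^{X\cup X'}$, and therefore $g=g'$. So the pair $(f_Z,f^X)$ determines the restriction. \qed

\subsubsection*{Proof of Theorem~\ref{frag}: from right to left implication.}
This direction needs neither $\Hyp(\delta)$ nor the condition on slots. For each skeleton used in $\varphi$, store the table of its restrictions and of the effect of setting one slot. These tables have polynomial size. It suffices to check $\varphi$ in polynomial time with their help.

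Evaluate the state subformulae bottom-up, and consider $\co{A}f(\theta_1,\dots,\theta_k)$. Along a play, maintain the restriction given by the atoms settled so far. From the third state on, a state acts by setting the slots of the $\Box$ and $\until$ atoms that it would settle. Setting an irrelevant slot changes nothing, and setting a relevant one lowers the number of relevant slots. So the restriction stabilises at some $g$, whose relevant atoms stay open forever. The play satisfies the goal iff $g$ is true when the $\Box$ atoms are $1$ and the $\until$ atoms are $0$.

Calling such $g$ good, we compute the fixed points in the proof of Theorem~\ref{upper} with restrictions in place of residuals. The first two moves are inspected directly. For $[[A]]$ we complement the goal and the answer. \qed

\section{Conclusions and related work}
\label{conclu}

Under SETH, pairing states with inequivalent commitments is optimal, up to a factor $N^{\varepsilon}$ and a polynomial, for every switched \ATLp goal and for every positive combination of independent invariants or of independent eventualities. For these goals no pruning rule or symbolic representation can save a power of $N$ in the worst case over models. Under ETH the same quantity decides tractability after preprocessing for all fragments given by skeletons that are not mixed.

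The question, and the format of the calculus, come from \cite{Cer}. Theorem~\ref{upper} is the usual product with a deterministic automaton, here partially ordered as in \cite{AL}, and we claim no novelty for it. Earlier complexity results treat a whole logic or a particular family of goals: \ATLp and $\ATL^k$ \cite{BJ,GKR}, conjunctions of eventualities \cite{FH,Bos}, and weighted objectives \cite{KS}. Conditional optimality is known for some particular objectives, such as generalised B\"uchi conditions \cite{CDHL}. Residuals determine the memory needed for safety goals \cite{CFH}, but this does not bound the cost of finding the winner. Theorem~\ref{frag} follows the example of the classifications of Grohe \cite{Gro} and Marx \cite{Mar} for constraint problems.

Several ingredients are borrowed. The programs $S_i$ are a two-player form of the sum-check technique \cite{LFKN,FK}. Lemma~\ref{hash} and the treatment of slices are standard \cite{Lau,Ber}. Our contribution is to read the residual of an arbitrary goal inside a small model, and to replace the switch by the relevance test of Lemma~\ref{rel}.

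Three questions remain. For mixed skeletons we have a lower bound only with the switch, and we do not know whether it can be removed; Example~\ref{lex} does not settle this, since its atoms are not independent. For skeletons with free slots we have not determined the exact exponent without the switch. Finally, residuals do not account for the goals of \ATLs: the formula $\Box\Diamond p$ has only one. A goal-by-goal analysis of that logic will need a finer measure.

\end{document}
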